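# Rational belief merging within fragments of propositional logic: a dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask in which fragments of propositional logic beliefs can be merged rationally without creating information about atoms that occur nowhere in the input. We call the latter requirement *relevance*. We show that no relevant operator for the Horn fragment or the Krom fragment satisfies the merging postulates (IC0)–(IC8) on four or more atoms. For the affine fragment the same holds on seven or more atoms. No representation by distances or preorders is assumed.

More generally, consider the fragments that contain the literals and the equivalences between atoms, are closed under conjunction and substitution, and are either clausal or closed under forgetting. They include all characterizable fragments. Besides full propositional logic, exactly three of them admit relevant operators satisfying the postulates on every finite alphabet: the equivalence, implicative and width-2 affine fragments. One operator handles all three in polynomial time. On each of the other fragments, every relevant operator for full logic that satisfies the postulates has an inference problem that is NP-hard under Turing reductions.

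## 1 Introduction

A merging operator turns several, possibly conflicting, belief bases into one base that respects an integrity constraint. The usual standard of rationality is given by the postulates (IC0)–(IC8) of Konieczny and Pino Pérez (2002). When the bases lie in a fragment such as Horn or Krom, one would like the result to lie in that fragment too, and to be easy to compute.

Creignou, Papini, Rümmele and Woltran (2014) began the study of this problem. They *refine* a given operator so that its results fit the fragment. They showed that (IC0)–(IC3) survive, but that every Horn or Krom refinement of two families of distance-based operators violates (IC6) and (IC8). Haret, Rümmele and Woltran (2015) then proved a representation theorem for Horn merging and built a special Horn operator satisfying all the postulates. Haret, Mailly and Woltran (2016) showed that summing Hamming distances preserves conjunctions of literals, whereas Hamming-based merging of Krom bases can express any formula.

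These results leave open whether the familiar operators fail because of their particular design, or because something is wrong with the fragments. We show that the fragments are responsible, given one further requirement:

> *If an atom occurs neither in the bases nor in the constraint, the result should not decide whether it is true.*

This is a very weak form of the relevance principle that Parikh (1999) introduced for revision. It is also related to the language independence studied by Marquis and Schwind (2011). It holds whenever the result is unaffected by adding unused atoms to the alphabet, and it holds for all operators based on the Hamming or drastic distance.

To see the obstacle, merge the Horn bases $a\leftrightarrow y$, $b\leftrightarrow y$ and $y$ under the constraint $\neg a\vee\neg b$. The interpretations $\emptyset$, $\{a,y\}$ and $\{b,y\}$ each violate one base, and together they do not form the model set of a Horn formula. An operator may try to break the tie by weighting the bases differently. We prove that the postulates and relevance force this tie for some choice of $a$, $b$ and $y$.

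Our contributions are as follows. They concern the *standard* fragments of Definition 1, which include all characterizable fragments of Creignou et al.

- We prove that the postulates are incompatible with relevance in the Horn and Krom fragments (from four atoms on) and in the affine fragment (from seven atoms on). Thus every rational Horn operator on at least four atoms sometimes invents a belief about an atom that nobody mentioned.
- We determine all standard fragments in which the two are compatible on every finite alphabet. There are three besides full logic (Theorem 12).
- We show that the same three fragments mark the boundary of tractability, even if the result is allowed to leave the fragment (Theorem 14). The reason is that every rational and relevant operator for full logic contains a copy of MaxSAT (Proposition 9).

Earlier hardness results for belief change in fragments, such as those of Eiter and Gottlob (1992), concern specific operators. Ours is derived from postulates. Mata Díaz and Pino Pérez (2016) proved an Arrow-type impossibility theorem for merging epistemic states. It uses different axioms and omits (IC4), which is indispensable here (Proposition 15).

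## 2 Preliminaries

**Propositional Logic.** Let $\mathcal L$ be the set of all propositional formulas over an infinite stock of atoms. Each operator works over a finite alphabet $\mathcal U$, and interpretations are subsets of $\mathcal U$. For an interpretation $w$ and an atom $x$, we write $w_x$ for the literal of $x$ that is true in $w$. We write $w^x$ for $w$ with the value of $x$ flipped, and $w^{xy}$ for $(w^x)^y$.

A *base* is a consistent formula, and a *profile* is a non-empty finite multiset of bases. We write $E+F$ for multiset union and identify a base with the profile containing only that base. Formulas are identified with their sets of models when convenient.

**Fragments.** Sets of formulas are taken up to logical equivalence.

**Definition 1.** A *fragment* is a set $\mathcal L'\subseteq\mathcal L$ that contains all literals and all formulas $x\leftrightarrow y$, and is closed under conjunction and under substitution of atoms by atoms, $\top$ or $\bot$. It is *standard* if at least one of the following holds:

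1. it is *clausal*: each member is a conjunction of clauses belonging to $\mathcal L'$;
2. it is *closed under forgetting*: $\varphi\in\mathcal L'$ implies $\varphi[p/\bot]\vee\varphi[p/\top]\in\mathcal L'$.

A *characterizable* fragment consists of the formulas whose models are closed under a given symmetric Boolean function $\beta$ with $\beta(0,\dots,0)=0$ and $\beta(1,\dots,1)=1$. Such a fragment is closed under forgetting, hence standard. Examples are $\mathcal L_{Horn}$ (closure under intersection), the dual Horn fragment (union), $\mathcal L_{Krom}$ (majority) and the affine fragment $\mathcal L_{aff}$ (ternary exclusive or); see Schaefer (1978). The $k$-CNF and $k$-Horn fragments, for $k\ge 2$, are clausal.

Three small fragments will be important. They consist of the conjunctions of literals and of

- formulas $x\leftrightarrow y$, for the *equivalence* fragment $\mathcal L_{eq}$;
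- formulas $x\to y$, for the *implicative* fragment $\mathcal L_{imp}$;
- formulas $x\leftrightarrow y$ and $x\oplus y$, for the *width-2 affine* fragment $\mathcal L_{2aff}$.

We use two classical facts. First, a formula belongs to $\mathcal L_{imp}$ iff its models are closed under both intersection and union. Second, by Post's classification (Post 1941; Böhler et al. 2004), the only fragments that are closed under forgetting and contain $x\oplus y$ are $\mathcal L_{2aff}$, $\mathcal L_{aff}$, $\mathcal L_{Krom}$ and $\mathcal L$.

**Merging Operators.** An *operator for $\mathcal L'$ over $\mathcal U$* maps a profile $E$ and a constraint $\mu$ to a formula $\Delta_\mu(E)$. The bases, the constraint and the result are all formulas of $\mathcal L'$ over $\mathcal U$. It is an *IC operator* if the following hold for all such inputs.

- (IC0) $\Delta_\mu(E)\models\mu$.
- (IC1) $\Delta_\mu(E)$ is consistent whenever $\mu$ is.
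- (IC2) $\Delta_\mu(E)\equiv\bigwedge E\wedge\mu$ whenever the latter is consistent.
- (IC3) Replacing $\mu$ or the bases by equivalent formulas gives an equivalent result.
- (IC4) For $K_1,K_2\models\mu$, the result $\Delta_\mu(K_1+K_2)$ is consistent with both bases or with neither.
- (IC5) $\Delta_\mu(E)\wedge\Delta_\mu(F)\models\Delta_\mu(E+F)$.
- (IC6) The converse of (IC5) holds whenever its left side is consistent.
- (IC7) $\Delta_\mu(E)\wedge\nu\models\Delta_{\mu\wedge\nu}(E)$.
- (IC8) The converse of (IC7) holds whenever its left side is consistent.

We call the models of $\Delta_\mu(E)$ the *winners* of $E$ under $\mu$.

## 3 Relevant Operators

**Definition 2.** An operator is *relevant* if it satisfies:

- (Rel) If $\mu$ is consistent and the atom $p\in\mathcal U$ occurs neither in $E$ nor in $\mu$, then $\Delta_\mu(E)$ entails neither $p$ nor $\neg p$.

We begin with the positive results. They use a lexicographically weighted version of the usual Hamming-sum operator.

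**Definition 3.** Let $\mathcal U=\{x_1,\dots,x_n\}$ and order $\mathbb Z^n$ lexicographically, with the first entry most significant. Let $\delta(u,v)\in\{0,1\}^n$ indicate the atoms on which $u$ and $v$ differ. Put
$$\delta(w,K)=\min_{v\models K}\delta(w,v),\qquad \delta(w,E)=\sum_{K\in E}\delta(w,K).$$
The models of $\Lambda_\mu(E)$ are the models $w$ of $\mu$ that minimize $\delta(w,E)$.

**Proposition 1.** $\Lambda$ is a relevant IC operator for $\mathcal L$.

*Proof.* The score $\delta(w,E)$ is non-negative, vanishes exactly on the models of $\bigwedge E$, depends only on model sets, and is additive in $E$. This gives all IC postulates except (IC4).

For (IC4), let $w\models K_1$ be a winner of $E=K_1+K_2$, and let $v$ be a model of $K_2$ nearest to $w$. Then $v\models\mu$ and $\delta(v,E)=\delta(v,K_1)\le\delta(v,w)=\delta(w,E)$. So $v$ is a winner too.

Finally, $\delta(w,K)=\delta(w^p,K)$ if $p$ does not occur in $K$. This gives (Rel). ∎

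**Proposition 2.** Let $\mathcal L'$ be $\mathcal L_{eq}$, $\mathcal L_{imp}$ or $\mathcal L_{2aff}$. For inputs from $\mathcal L'$, written as conjunctions of the defining constraints, $\Lambda_\mu(E)$ belongs to $\mathcal L'$ and is computable in polynomial time.

*Proof.* We may assume that $\mu$ is consistent. Let $E=K_1+\dots+K_m$.

*The case $\mathcal L_{imp}$.* The entries of $\delta(w,E)$ are at most $m$. So the lexicographic order agrees with the order given by the weights $c_i=(m+1)^{n-i}$. The winners are therefore the first components of the minimizers of
$$f(w,v_1,\dots,v_m)=\sum_{j,i}c_i\,|w(x_i)-v_j(x_i)|,\qquad w\models\mu,\ v_j\models K_j .$$
The feasible tuples are closed under componentwise intersection and union. Being a cut function, $f$ satisfies $f(s\cap t)+f(s\cup t)\le f(s)+f(t)$. Hence the minimizers are closed under both operations, and so are the winners.

Minimizing $f$ is a minimum cut problem in which literals and implications become arcs of infinite capacity. By fixing one or two values of $w$ and minimizing again, we can test whether all winners satisfy a given literal or implication. The conjunction of those that pass is the result.

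*The cases $\mathcal L_{2aff}$ and $\mathcal L_{eq}$.* A base $K$ fixes some atoms and divides the others into classes, with one free bit for each class. The model of $K$ nearest to $w$ agrees with $w$ on the first atom of each class. So entry $i$ of $\delta(w,K)$ is $0$ if $x_i$ is first in its class. Otherwise it indicates whether $w$ violates one particular equation entailed by $K$, of the form $x_i=c$ or $x_i=x_j\oplus c$.

The winners are thus obtained from $M_0=\mu$ in $n$ rounds. In round $i$ we keep the set $M_i$ of those points of $M_{i-1}$ that violate the fewest equations from a list, and every equation on this list involves $x_i$.

Suppose $M_{i-1}$ is width-2 affine, and parametrize it by its free bits. If $x_i$ is constant on $M_{i-1}$, each non-constant equation prescribes the value of a single bit. Otherwise, let $z$ be the bit of $x_i$. Each non-constant equation then prescribes the value of $z$, or of $z\oplus z'$ for another bit $z'$.

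In either case the prescribed quantities are independent coordinates on $M_{i-1}$. Each is set to the value demanded more often, or left free in case of a tie. So $M_i$ is width-2 affine and easy to compute. For inputs from $\mathcal L_{eq}$, only the value $0$ is ever demanded for $z\oplus z'$, so $M_i\in\mathcal L_{eq}$. ∎

## 4 IC Postulates versus Relevance

We now show that the familiar tractable fragments have no relevant IC operator. Table 1 summarizes this section and the next.

| Fragment | Relevant IC operator for the fragment | Inference with a relevant IC operator for $\mathcal L$ |
|---|---|---|
| $\mathcal L_{eq}$, $\mathcal L_{imp}$, $\mathcal L_{2aff}$ | exists | polynomial for $\Lambda$ |
| Horn, dual Horn, Krom | none on $\ge4$ atoms | always NP-hard |
| affine | none on $\ge7$ atoms | always NP-hard |
| $k$-CNF, $k\ge3$ | none on $\ge k+2$ atoms | always NP-hard |
| $\mathcal L$ | exists | always NP-hard |

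*Table 1: Overview of the results. Hardness is under Turing reductions.*

Throughout this section, $\Delta$ is a relevant IC operator for a fragment $\mathcal L'$ over $\mathcal U$. A set of interpretations is *definable* if it is the model set of a formula of $\mathcal L'$. We write $W_M(E)$ for the winners of $E$ under a definable set $M$, and $W(E)$ when $M=2^{\mathcal U}$.

A pair $\{u,v\}$ is definable iff $u$ and $v$ are comparable under inclusion or $x\oplus y\in\mathcal L'$. For a definable pair, put
$$u\preceq_E v\quad\text{iff}\quad u\in W_{\{u,v\}}(E).$$
We say that $u$ *beats* $v$ if $u\prec_E v$, and that $E$ *ties* them if $u\approx_E v$. In a fragment this relation need not be transitive, and we use transitivity only where it has been proved.

**Lemma 3.** The following hold, provided the pairs being compared are definable.

- (a) If $u\in W_M(E)$ and $v\in M$, then $u\preceq_E v$, with a tie iff $v\in W_M(E)$. In particular, a point beaten by a point of $M$ is not in $W_M(E)$.
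- (b) If $u\preceq_E v$ and $u\preceq_F v$, then $u\preceq_{E+F}v$, strictly iff one of the premises is strict. So adding a profile that ties $u$ and $v$ does not change their comparison.
- (c) If $u\models K$, then $u\preceq_K v$, with a tie iff $v\models K$.
- (d) If only atoms of $X$ occur in $E$, the comparison of $u$ and $v$ under $E$ depends only on $u\cap X$ and $v\cap X$. It is a tie if these coincide.
- (e) For a literal $\ell$, the profile $\ell+\neg\ell$ ties every pair.
- (f) If $T+\ell$ ties $u$ and $v$, then $T+F$ and $\neg\ell+F$ compare them in the same way, for every profile $F$.
- (g) Let $C\in\mathcal L'$ be a literal or a clause, and let $w\not\models C$. Suppose $\{w,u\}$ is definable for all $u\not\models C$. Then $W(\{w\}+C)$ consists of $w$ and at least one model of $C$.

*Proof.* For (a), (IC7) and (IC8) give $W_{\{u,v\}}(E)=W_M(E)\cap\{u,v\}$. Item (b) follows from (IC5) and (IC6), and (c) from (IC2).

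(d) For $p\notin X$, any pair $\{w,w^p\}$ is defined by a conjunction of literals without $p$. So (Rel) gives $w\approx_E w^p$. By (a), whenever $M$ is defined by a formula over $X$, the set $W_M(E)$ is closed under flipping atoms outside $X$. Take $M=\{w: w\cap X\in\{u\cap X,v\cap X\}\}$, which is definable by such a formula. Then $W_M(E)$ contains $u$ or $v$. By (a), $u\preceq_E v$ iff $u\in W_M(E)$, and this depends only on the restrictions to $X$.

(e) By (IC4), $W(\ell+\neg\ell)$ contains models of both literals. It is closed under flipping all other atoms, so it contains every interpretation.

(f) By (b) and (e), both profiles compare the pair as $T+F+\ell+\neg\ell$ does.

(g) By (b)–(d), $w$ beats every other non-model of $C$. Now apply (IC4). ∎

Items (a)–(e) will often be used without comment. The proof of (d) also shows that $\Delta$ induces a relevant IC operator for $\mathcal L'$ over each $X\subseteq\mathcal U$, with the same comparisons. We may therefore argue on two or three atoms at a time.

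**Definition 4.** Let $\lambda$ and $\alpha$ be literals of distinct atoms with $\alpha\leftrightarrow\lambda\in\mathcal L'$. We say that $\lambda$ *pays for* $\alpha$ if, over these two atoms, the profile $(\alpha\leftrightarrow\lambda)+\lambda$ ties the two interpretations that falsify $\alpha$.

Intuitively, when $\alpha$ is false, violating the equivalence costs exactly as much as violating $\lambda$. This produces the tie described in the introduction.

**Lemma 4.** Let $\lambda$ pay for $\alpha$ and $\beta$, where the three atoms are distinct. Write interpretations of these atoms as the truth values of $(\alpha,\beta,\lambda)$, and put $S=\{000,101,011\}$. Suppose that all pairs $\{000,u\}$ are definable, and that $M$ is definable with $S\subseteq M$ and $111\notin M$. Then
$$W_M\big((\alpha\leftrightarrow\lambda)+(\beta\leftrightarrow\lambda)+\lambda\big)=S .$$

*Proof.* The points $000$ and $101$ are tied by $\alpha\leftrightarrow\lambda$, and also by $(\beta\leftrightarrow\lambda)+\lambda$. So the whole profile ties them. Symmetrically, it ties $000$ and $011$.

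Next, $000$ beats $001$: the profile $(\beta\leftrightarrow\lambda)+\lambda$ ties them, and $\alpha\leftrightarrow\lambda$ prefers $000$. It also beats $100$, $010$ and $110$, since $\lambda$ ties it with each of them and each violates an equivalence. So all winners lie in $S$, and by (a) all of $S$ wins. ∎

### The Horn Fragment

**Proposition 5.** Let $\mathcal L'\subseteq\mathcal L_{Horn}$ be a fragment containing $\neg x\vee\neg y$. There is no relevant IC operator for $\mathcal L'$ over four or more atoms. The same holds for dual Horn fragments containing $x\vee y$.

*Proof.* The second claim follows from the first by exchanging the truth values. For the first, we show that of any two atoms $x$ and $y$, one pays for the other.

Write interpretations as the values of $xy$. All pairs except $\{01,10\}$ are definable. Let $T=\{01\}$ and $Q=x\leftrightarrow y$. Sets of winners are closed under intersection, so (g) gives
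$$W(T+x)=\{01,11\},\qquad W(T+\neg y)\supseteq\{01,00\}.$$
The second fact gives $00\preceq_T10$, and hence $00\prec_{T+Q}10$. By (IC4), $W(T+Q)$ therefore contains $01$ and at least one of $00$ and $11$. By (f), $T+Q$ compares $01$ with $00$ as $Q+y$ does, and $01$ with $11$ as $Q+\neg x$ does.

Suppose that $y$ does not pay for $x$. Then $01\prec_{Q+y}00$. So $11\in W(T+Q)$, and $01\approx_{Q+\neg x}11$. For $P=Q+\neg x+y$ we obtain
$$01\approx_P11,\qquad 01\prec_P00,\qquad 00\prec_P10 .$$
Thus $W(P)=\{01,11\}$ and $11\prec_P00$. As $Q$ ties these two points, $11\prec_{\neg x+y}00$.

If $x$ did not pay for $y$ either, symmetry would give $11\prec_{x+\neg y}00$. Adding the two strict comparisons contradicts (e). This proves the claim.

Four atoms form six pairs, so some atom $y$ pays for two others, $a$ and $b$. Apply Lemma 4 with $M=\neg a\vee\neg b$. The winners are $\emptyset$, $\{a,y\}$ and $\{b,y\}$, and this set is not closed under intersection. ∎

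### The Affine Fragment

Here a second kind of tie can occur. Call two atoms $x,y$ *balanced* if, for some $w$, the profile $w_x+\neg w_y$ ties $w$ and $w^{xy}$. By (e), the profile $\neg w_x+w_y$ then ties them too.

**Lemma 6.** Suppose $x\oplus y\in\mathcal L'$. Any two atoms are balanced, or a literal of one pays for a literal of the other.

*Proof.* Work over $\{x,y\}$, where all pairs are definable, and suppose that neither alternative holds. Say that $y$ is *lighter at* $w$ if $w\prec_{w_x+\neg w_y}w^{xy}$, and define this for $x$ symmetrically. By (e), exactly one atom is lighter at each $w$, and the same atom is lighter at $w^{xy}$.

By symmetry, assume that $y$ is lighter at some $w$. Put $T=\{w\}$, $D=\{w,w^{xy}\}$ and $Q=\{w^x,w^y\}$. Note that $Q$ is defined by $\neg w_x\leftrightarrow w_y$. We claim that
$$w\prec_{Q+w_y}w^y\qquad\text{and}\qquad w^x\prec_{Q+w_x}w. \tag{1}$$

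By (g), $w$ is a winner of $T+\neg w_x$. Adding $w\prec_{w_x+\neg w_y}w^{xy}$ to $w\preceq_{T+\neg w_x}w^{xy}$ gives $w\prec_{T+\neg w_y}w^{xy}$. So $W(T+\neg w_y)=\{w,w^y\}$ by (g).

It follows that $w^y$ beats $w^{xy}$ under $T$, and hence under $T+Q$. By (IC4), $W(T+Q)$ contains $w$ and a point of $Q$. By (f), $T+Q$ compares $w$ and $w^y$ as $Q+w_y$ does. This is not a tie, because $w_y$ does not pay for $\neg w_x$. This proves the first half of (1), and shows that $w^x\in W(T+Q)$.

Consequently $(T+\neg w_x)+(Q+w_x)$ ties $w$ and $w^x$. Since $w\preceq_{T+\neg w_x}w^x$, we get $w^x\preceq_{Q+w_x}w$. This is strict, because $w_x$ does not pay for $\neg w_y$. So (1) holds.

Now let $P=Q+w_x+w_y$. By (1), $w^x\prec_Pw$ and $w\prec_Pw^y$. Also $w^x\prec_Pw^{xy}$, by (b)–(d). So $w^x$ is the only winner of $P$. As $Q$ ties $w^x$ and $w^y$, we get $w^x\prec_{w_x+w_y}w^y$. This says that $x$ is lighter at $w^x$, and hence at both points of $Q$.

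Thus (1) holds for both $w\in D$, and its mirror image holds for both $u\in Q$:
$$u\prec_{D+u_x}u^x\qquad\text{and}\qquad u^y\prec_{D+u_y}u. \tag{2}$$
Let $w\in D$. Adding the first half of (1) to the second half of (2) for $u=w^y$ gives $w\prec_{D+Q}w^y$. Adding the second half of (1) to the first half of (2) for $u=w^x$ gives $w^x\prec_{D+Q}w$. So every point is beaten under $D+Q$, contradicting (IC1). ∎

**Proposition 7.** There is no relevant IC operator for $\mathcal L_{aff}$ over seven or more atoms.

*Proof.* Let $|\mathcal U|=n$. For any literals $\alpha,\beta,\lambda$ of distinct atoms, the set $M=\{000,101,011,110\}$ is affine. The three-element set $S$ is not. So by Lemma 4, no literal pays for literals of two different atoms. Payment therefore accounts for at most $2n$ pairs of atoms.

Suppose $y$ is balanced with both $a$ and $b$. Choose a literal $\alpha$ of $a$ such that $\neg\alpha+y$ ties $\alpha\wedge y$ with $\neg\alpha\wedge\neg y$. Choose a literal $\beta$ of $b$ likewise, and let $\lambda=y$. Under $\neg\alpha+\neg\beta+y$, the point $000$ ties with $101$ and $011$, and beats $110$. The winners under $M$ again form $S$, which is impossible. So at most $n/2$ pairs are balanced.

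Lemma 6 now gives $n(n-1)/2\le 2n+n/2$, that is, $n\le6$. ∎

### The Krom Fragment and Its Extensions

We first show that in a sufficiently expressive fragment, the postulates rank the atoms by weight.

**Lemma 8.** Suppose that $\mathcal L_{Krom}\subseteq\mathcal L'$ and that every set of at most three interpretations over $\mathcal U$ is definable. Then each $\preceq_E$ is a total preorder, and $W_M(E)=\min(M,\preceq_E)$. Moreover, there is a total preorder $\sqsubseteq$ on $\mathcal U$ with the following properties.

1. For all $w$ and all distinct $x,y$, we have $y\sqsubseteq x$ iff $w^y\preceq_{w_x+w_y}w^x$.
2. Let $y$ be $\sqsubseteq$-minimal, $\lambda$ a literal of $y$, and $K$ a base with $\lambda\models K$. Then $K+\neg\lambda$ ties $w$ and $w^y$ for every $w\not\models K$.
3. If $y$ is $\sqsubseteq$-minimal and $x$ is not, then $y$ pays for $x$.

*Proof.* Let $u\preceq_Ev\preceq_Ew$, and consider the constraint $\{u,v,w\}$. By (a), if $w$ wins then $v$ wins, and if $v$ wins then $u$ wins. So $u$ wins, and $u\preceq_Ew$. This proves transitivity, and (a) gives the description of $W_M(E)$.

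*A ranking at each interpretation.* Fix $w$ and let $T=\{w\}$. For each atom $x$, choose $m_x$ to be $\preceq_T$-minimal among the interpretations that differ from $w$ on $x$. Define the total preorder
$$y\sqsubseteq_wx\quad\text{iff}\quad m_y\preceq_Tm_x .$$
By (g), $T+\neg w_x$ ties $w$ and $m_x$. So by (f), for every base $K$,
$$K+T\ \text{ and }\ K+w_x\ \text{ compare }w\text{ and }m_x\text{ in the same way.}\tag{3}$$
If $\neg w_x\models K$, then $K+w_x$ ties $m_x$ and $w^x$. In that case we may replace $m_x$ by $w^x$ in the second comparison.

For distinct $x,y$, let $C_w=\neg w_x\vee\neg w_y$. By (g), the winners of $T+C_w$ are $w$ and the $\preceq_T$-minimal models of $C_w$. These include $m_y$ iff $y\sqsubseteq_wx$. So (3) gives
$$w\preceq_{C_w+w_y}w^y,\quad\text{with a tie iff } y\sqsubseteq_wx,\tag{4}$$
and the same with $x$ and $y$ exchanged.

Under $C_w+w_x+w_y$, the point $w$ is thus at least as good as $w^x$ and $w^y$, and is tied with at least one of them. As $C_w$ ties $w^x$ and $w^y$, it follows that
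$$y\sqsubseteq_wx\quad\text{iff}\quad w^y\preceq_{w_x+w_y}w^x.\tag{5}$$

*The ranking does not depend on $w$.* By (d), condition (5) depends only on the values of $x$ and $y$ in $w$. So consider the four interpretations of these two atoms. By (e), the condition is the same at $w$ and at $w^{xy}$.

Suppose that $y\sqsubseteq_wx$ holds on one diagonal $D$ of this square and fails on the other. On the other diagonal, the reverse relation then holds. Let $P$ be the sum of the four clauses $C_w$, and let $w\in D$. We apply (4) at both ends of an edge, noting that the other two clauses tie these ends.

- For $u=w^y$, we have $w\approx_{C_w+w_y}u$ and $u\prec_{C_u+u_y}w$. Hence $w^y\prec_Pw$.
- For $u=w^x$, we have $w\preceq_{C_w+w_x}u$ and $u\approx_{C_u+u_x}w$. Hence $w\preceq_Pw^x$.

Using both points of $D$ gives the cycle
$$w\preceq_Pw^x\prec_Pw^{xy}\preceq_Pw^y\prec_Pw,$$
contradicting transitivity. So $\sqsubseteq_w$ is a single preorder $\sqsubseteq$, and (5) is item 1.

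*Minimal atoms.* Let $y$ be minimal. For every $w$, the point $m_y$ is then $\preceq_T$-minimal among all interpretations other than $w$. Let $K$ be a base with $w\not\models K$ and $m_y\models K$. Under $K+T$, the point $m_y$ is at least as good as every $u\ne w$. By (IC4), if $w$ wins then so does a model of $K$, and hence $m_y$. If some $u\neq w$ wins, then so does $m_y$, and hence $w$ by (IC4). Thus both win, and (3) gives
$$w\approx_{K+w_y}m_y.\tag{6}$$

In item 2 we have $\lambda=\neg w_y$. So $m_y\models K$, and we may replace $m_y$ by $w^y$ in (6).

For item 3, take $K=x\leftrightarrow y$, and take $w$ with $x$ false and $y$ true. Since $x\not\sqsubseteq y$, the point $m_y$ agrees with $w$ on $x$. So it satisfies $K$, and agrees with $w^y$ on both $x$ and $y$. Now (6) and (d) show that $y$ pays for $x$. ∎

The next result says that, with the help of a minimal atom, the operator counts satisfied formulas. It applies in particular to every relevant IC operator for $\mathcal L$.

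**Proposition 9.** Under the hypotheses of Lemma 8, let $y$ be $\sqsubseteq$-minimal. Let $\mu\in\mathcal L'$ and $\varphi_1,\dots,\varphi_m$ be formulas without $y$, such that each $y\to\varphi_i$ is in $\mathcal L'$. Then the winners of
$$E=(y\to\varphi_1)+\dots+(y\to\varphi_m)$$
under $\mu\wedge y$ are the models of $\mu\wedge y$ that satisfy the largest number of the $\varphi_i$.

*Proof.* Fix an interpretation $u$ in which $y$ is false, and let $w\models y$. If $w\models\varphi_i$, then $y\to\varphi_i$ ties $w$ and $u$. Otherwise $(y\to\varphi_i)+y$ ties $w$ and $w^y$, by Lemma 8(2). It also ties $w^y$ and $u$, and hence $w$ and $u$.

Write $E_k$ for $E$ together with $k$ copies of the base $y$. We have shown that $w\approx_{E_k}u$ if $w$ violates exactly $k$ of the $\varphi_i$.

Let $w'\models y$ violate $k'$ of them. If $k'=k$, then $w\approx_{E_k}w'$. If $k'>k$, then $u\prec_{E_k}w'$, since otherwise the additional copies of $y$ would make $w'$ beat $u$ under $E_{k'}$. So in this case $w\prec_{E_k}w'$. Finally, $y$ ties $w$ and $w'$, so $E$ compares them as $E_k$ does. ∎

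**Proposition 10.** Let $\mathcal L'\supseteq\mathcal L_{Krom}$ be a fragment with a relevant IC operator over $n\ge4$ atoms. Then $\mathcal L'$ contains every formula with at most $n-1$ atoms.

*Proof.* Over two atoms every set is definable, so Lemma 8 applies to the operator induced on each pair of atoms. Among four atoms, some $y$ is therefore minimal in two pairs, $\{a,y\}$ and $\{b,y\}$.

Let $\alpha,\beta,\lambda$ be arbitrary literals of $a,b,y$, and write interpretations as their truth values. By Lemma 8(2), $(\lambda\vee\alpha)+\neg\lambda$ ties the interpretations that falsify $\alpha$. The same holds for $\beta$. Merge
$$(\lambda\vee\alpha)+(\lambda\vee\beta)+\neg\lambda$$
under the Krom constraint $\{000,100,010,001\}$. The points $001$ and $100$ are tied by $\lambda\vee\alpha$ and by $(\lambda\vee\beta)+\neg\lambda$. Symmetrically, $001$ and $010$ are tied. Moreover $001$ beats $000$, since $(\lambda\vee\beta)+\neg\lambda$ ties them and $\lambda\vee\alpha$ prefers $001$. So the winners are $100$, $010$ and $001$. Thus $\mathcal L'$ expresses "exactly one of three literals is true", for every choice of signs.

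Now take three distinct interpretations over $\mathcal U$. Each atom is constant on them, or has a literal that is true in exactly one of them. The latter literals fall into two or three classes, according to the interpretation they single out. Fix the constant atoms, and make the literals within each class equivalent. Then require that at most one class is true (if there are two classes), or that exactly one is (if there are three). This defines the triple.

So Lemma 8 applies over all of $\mathcal U$. Let $y$ be minimal, and let $A$ be any non-empty set of interpretations over $\mathcal U\setminus\{y\}$. For $s\in A$, let $\varphi_s$ be the conjunction of literals whose only model is $s$. The formulas $y\to\varphi_s$ are Krom. By Proposition 9, merging them under $y$ gives $y\wedge\bigvee_{s\in A}\varphi_s$. Substituting $\top$ for $y$ shows that $A$ is defined by a formula of $\mathcal L'$. ∎

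**Remark.** The last step uses the single-model bases with which Haret, Mailly and Woltran (2016) represent arbitrary formulas under the drastic distance. Proposition 9 makes their construction available without any assumption on the form of the operator.

## 5 Classification and Complexity

**Lemma 11.** Let $\mathcal L'$ be a standard fragment other than $\mathcal L_{eq}$, $\mathcal L_{imp}$ and $\mathcal L_{2aff}$. Then one of the following holds:

1. $\mathcal L'$ is Horn and contains $\neg x\vee\neg y$, or is dual Horn and contains $x\vee y$;
2. $\mathcal L'=\mathcal L_{aff}$;
3. $\mathcal L'\supseteq\mathcal L_{Krom}$.

*Proof.* Suppose first that $x\oplus y\in\mathcal L'$. If $\mathcal L'$ is closed under forgetting, Post's classification gives case 2 or 3. If $\mathcal L'$ is clausal, expressing $x\oplus y$ and $x\leftrightarrow y$ requires all four binary clauses, which gives case 3.

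Now suppose that $x\oplus y\notin\mathcal L'$. Then $\mathcal L'$ contains at most one of $x\vee y$ and $\neg x\vee\neg y$. Let $\varphi\in\mathcal L'$ have models $u,v$ with $u\cap v\not\models\varphi$. Substitute $x$ for the atoms in $u\setminus v$, $y$ for those in $v\setminus u$, and their common value for the others. The result is $x\oplus y$ or $x\vee y$, and hence the latter.

So $\mathcal L'$ is Horn unless it contains $x\vee y$. Dually, it is dual Horn unless it contains $\neg x\vee\neg y$. This leaves case 1 or $\mathcal L'\subseteq\mathcal L_{imp}$.

We rule out the latter by showing that it would give $x\to y\in\mathcal L'$, and so $\mathcal L'=\mathcal L_{imp}$. A clausal fragment needs this clause to express $x\leftrightarrow y$. Otherwise, take $\varphi\in\mathcal L'\setminus\mathcal L_{eq}$. It entails some $x\to y$ without entailing any of $y\to x$, $\neg x$ and $y$. Forgetting its other atoms gives $x\to y$. ∎

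**Theorem 12.** A standard fragment has a relevant IC operator over every finite alphabet if and only if it is $\mathcal L_{eq}$, $\mathcal L_{imp}$, $\mathcal L_{2aff}$ or $\mathcal L$. Every other standard fragment has none over any sufficiently large alphabet.

*Proof.* Existence is given by Propositions 1 and 2. For the other fragments, apply Proposition 5, 7 or 10 according to the case in Lemma 11. ∎

This has a consequence for refinements in the sense of Creignou et al. (2014). We need only one of their properties: a refinement agrees with the original operator whenever the original result is expressible in the fragment.

**Corollary 13.** Let $\mathcal L'$ be a characterizable fragment other than the four in Theorem 12, and let the alphabet be sufficiently large. Let $\Delta$ be any operator for $\mathcal L$ satisfying (IC0) and (Rel). Then no refinement of $\Delta$ for $\mathcal L'$ satisfies all of (IC0)–(IC8). Four atoms suffice for Horn and Krom, and seven for the affine fragment.

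*Proof.* Suppose $p$ does not occur in $E$. Under a constraint $\{w,w^p\}$, the operator $\Delta$ returns both points, and so does each refinement. If a refinement were an IC operator, (IC7) and (IC8) would make its winners closed under flipping $p$, for every constraint without $p$. It would then be relevant, contradicting the results above. ∎

One might hope to keep at least tractability by letting the result leave the fragment. Consider a family $(\Delta^{\mathcal U})$ of operators for $\mathcal L$, one for each finite alphabet, with no uniformity assumed. Its *inference problem on $\mathcal L'$* is the following: given $\mathcal U$, a profile $E$ and a constraint $\mu$ from $\mathcal L'$, and a literal $\ell$, decide whether $\Delta^{\mathcal U}_\mu(E)\models\ell$.

**Theorem 14.** Let $\mathcal L'$ be a standard fragment. If $\mathcal L'$ is $\mathcal L_{eq}$, $\mathcal L_{imp}$ or $\mathcal L_{2aff}$, the inference problem of $\Lambda$ on $\mathcal L'$ is in P. Otherwise, for every family of relevant IC operators for $\mathcal L$, the inference problem on $\mathcal L'$ is NP-hard under polynomial-time Turing reductions.

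*Proof.* The first claim follows from Proposition 2. For the second, Lemma 11 and duality let us assume that $\mathcal L'$ contains $\neg x\vee\neg y$ or equals $\mathcal L_{aff}$.

An oracle for inference lets us compute a winner. For each atom $p$ in turn, add $p$ to the constraint if the current result entails $p$, and add $\neg p$ otherwise. By (IC7) and (IC8), the remaining interpretation is a winner for the original constraint.

Given $N$, take an alphabet of $2N$ atoms. Lemma 8 applies. By its first item, $y\sqsubseteq x$ iff $\Delta_{x\leftrightarrow y}(x+\neg y)\not\models\neg x$, so the oracle computes $\sqsubseteq$. We distinguish two cases.

- There are $N$ minimal atoms $x_1,\dots,x_N$. Put $K_i=x_i$ and $\tau=\top$.
- Otherwise there are $N$ non-minimal atoms $x_1,\dots,x_N$ and a minimal atom $y$. Put $K_i=x_i\leftrightarrow y$ and $\tau=y$.

For non-empty $I\subseteq\{1,\dots,N\}$, let $E_I=\sum_{i\in I}K_i$. We claim that $E_I$ ranks the models of $\tau$ by the number of true atoms $x_i$ with $i\in I$.

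Changing one such atom from false to true is a strict improvement, by (b)–(d). Exchanging the values of two of them gives a tie. In the first case this is Lemma 8(1). In the second case, $y$ pays for both atoms by Lemma 8(3), and Lemma 4 gives the tie. The values of the other atoms do not matter, by (d). Transitivity now proves the claim.

Given a graph with at least one edge, use one atom $x_i$ for each vertex and one for each edge. If $\neg x\vee\neg y\in\mathcal L'$, let $I$ index the vertices and take
$$\mu=\tau\wedge\bigwedge_{uv\text{ an edge}}(\neg x_u\vee\neg x_v).$$
A winner yields a maximum independent set. If $\mathcal L'=\mathcal L_{aff}$, let $I$ index the edges and take
$$\mu=\tau\wedge\bigwedge_{uv\text{ an edge}}\big(x_{uv}\leftrightarrow(x_u\oplus x_v)\big).$$
A winner yields a maximum cut. Both problems are NP-hard. ∎

**Remark.** The implicative and width-2 affine classes also appear as the tractable cases of Boolean optimization with arbitrary weights (Jonsson 2000). The proof explains the connection: the postulates and relevance force the operator to maximize the number of true atoms in a given set.

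Finally, the impossibility does come from the combination of requirements. The first construction below extends to all fragments the existence of IC operators, known for Horn from Haret, Rümmele and Woltran (2015).

**Proposition 15.** If any one of (Rel), (IC4) and (IC6) is dropped, every fragment has an operator satisfying the remaining postulates, over every finite alphabet.

*Proof.* *Without (Rel).* Number the pairs $\{u,v\}$ with $u\ne v$ by distinct positive integers $d(u,v)$, in order of non-decreasing Hamming distance, and put $d(u,u)=0$. Rank interpretations lexicographically by the decreasingly sorted list of their distances to the bases. This is the GMax operator of a pseudo-distance, so it satisfies (IC0)–(IC8) (Konieczny and Pino Pérez 2002).

The result is definable if $\bigwedge E\wedge\mu$ is consistent or there is at most one winner. Otherwise let $u\neq v$ be winners. Their lists coincide, so each non-zero entry is the number of a pair containing both $u$ and $v$. It therefore equals $d(u,v)$. Hence there is no third winner, and every base contains $u$ or $v$.

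Let $\psi$ be the conjunction of $\mu$, the bases true in both $u$ and $v$, and the literals true in both. A third model of $\psi$ would be closer in Hamming distance to each of $u$ and $v$ than they are to each other. All its distances to the bases would be below $d(u,v)$, which is impossible. So $\psi\in\mathcal L'$ defines the result.

*Without (IC4).* Fix a linear order on the bases up to equivalence. Starting from $\mu$, add the bases of $E$ in this order, skipping those that would cause inconsistency. This minimizes lexicographically the vector that counts the violated copies of each base. The vector is additive in $E$, so the remaining postulates hold.

*Without (IC6).* Return $\bigwedge E\wedge\mu$ if it is consistent, and $\mu$ otherwise. The remaining postulates are immediate. ∎

## 6 Conclusion

The IC postulates alone can be satisfied in every fragment. Once an operator must also stay silent about atoms that nobody mentions, only three proper standard fragments remain, and Horn, Krom and affine logic are not among them. Unless P = NP, the same three are the only standard fragments on which a relevant IC operator for full logic can have tractable inference. So the difficulties met in refining distance-based operators cannot be removed by choosing a better relevant operator or a better refinement.

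Our classification does not cover fragments that lack equivalences, or all fragments that are neither clausal nor closed under forgetting. We have not tried to optimize the bounds of four and seven atoms. It would also be useful to know how much of (IC4) or (IC6) a relevant Horn operator can retain.
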